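\documentclass[final,leqno]{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ua}{\underline{a}}
\newcommand{\uc}{\underline{c}}
\newcommand{\ud}{\underline{d}}
\newcommand{\uq}{\underline{q}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rk}{\operatorname{rk}}

\title{Banded Spectral Approximation of the Abel Convolution Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every real $0<\alpha<2$, rational or not, we construct a Riesz basis of
$L^2(0,1)$ in which convolution with the Abel kernel
$x^{\alpha-1}/\Gamma(\alpha)$ has a pentadiagonal matrix. The basis is built
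from the spectral data of a planar anharmonic oscillator. For second-kind
equations whose kernel is $x^{\alpha-1}$ times a polynomial in $x^\alpha$, a
variant of the basis gives banded finite sections that are uniformly well
conditioned once they are large enough. They converge geometrically when the
right-hand side is a square-integrable power of $x$ times an analytic function
of $x^\alpha$. We also determine, for every $\alpha>0$, the best that an
orthonormal basis of $L^2(0,1)$ can do. The slowest possible growth of the
bandwidth with the index $n$ is of order $1$ if $\alpha$ is an integer, of order
$\sqrt n$ if $2\alpha$ is an odd integer, and of order $n$ in all other cases.
\end{abstract}

\begin{keywords}
Volterra convolution, weakly singular kernel, fractional integral, banded
matrix, Riesz basis, Mittag-Leffler function, anharmonic oscillator, spectral
methods
\end{keywords}

\begin{AMS}
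44A35, 65R20, 26A33, 47B36, 47A58, 42C15, 34B20
\end{AMS}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}
Convolution kernels with an algebraic singularity describe memory in
viscoelastic materials, anomalous diffusion, and the flux of heat through a
boundary. They also underlie fractional calculus and the theory of Abel integral
equations \cite{bru,hil}.

For $f\in L^1(0,1)$, consider the Volterra convolution operator
\[
(V[f]u)(x)=\int_0^x f(x-t)u(t)\,\md t,\qquad x\in[0,1],
\]
on $L^2(0,1)$. The model singular case is the Abel operator, or fractional
integral,
\[
\I^\alpha=V\big[x^{\alpha-1}/\Gamma(\alpha)\big],\qquad \alpha>0 .
\]
It is compact, injective, and quasinilpotent, and
$\I^{\alpha}\I^{\alpha'}=\I^{\alpha+\alpha'}$.

When $f$ is a polynomial, the matrix of $V[f]$ in the Legendre basis is banded,
as Hale and Townsend found \cite{hal}. Xu and Loureiro \cite{xu} showed that the
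other Jacobi bases give almost-banded matrices. They singled out the Legendre
basis as the only exactly banded one and proposed weakly singular kernels as a
next target. The Legendre basis has three virtues at once. The matrices are
banded, the basis is well conditioned, and the expansions of solutions converge
geometrically. We ask whether any basis retains all three for the Abel kernel.
By a well-conditioned basis we mean a Riesz basis, that is, a complete system
$\{\varphi_n\}$ with
\[
c\sum|a_n|^2\leqslant\Big\|\sum a_n\varphi_n\Big\|^2_{L^2(0,1)}
\leqslant C\sum|a_n|^2
\]
for some constants $c,C>0$, which are called its Riesz bounds.

The existing spectral methods each give up one of these virtues. Hale and Olver
\cite{ho} obtain banded matrices for rational $\alpha$ by using sums of weighted
polynomial spaces. Their system of functions is redundant, and the bandwidth
grows with the denominator of $\alpha$. Pu and Fasondini \cite{pu} report
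coefficients larger than $10^{100}$ when this method is applied to stiff Abel
equations. They use instead orthogonal polynomials in a fractional power of $x$,
which allow irrational orders but lead to matrices with a dense upper triangle.

This dense triangle persists in the most recent work. Chen and Xu \cite{chen}
construct lower-banded matrices for general weakly singular Volterra operators
at quadratic cost. Liu \cite{liu} applies the dense matrix to a fixed accuracy
in linear time by contour quadrature and uses a banded approximation of it as a
preconditioner. To our knowledge, no well-conditioned basis in which
$\I^\alpha$ is exactly banded has been given for any noninteger $\alpha$, nor has
an obstruction been proved.

In this article, we first show that such a basis exists for every order. For
$0<\alpha<2$, the operator $\I^\alpha$ is tridiagonal in a Riesz basis
\[
\ldots,\ \varphi_1^-,\ \varphi_0^-,\ \varphi_0^+,\ \varphi_1^+,\ \ldots,
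\]
and hence pentadiagonal when the two halves are interlaced
(Theorem~\ref{THM:band}). Larger orders follow by taking powers. For kernels that
are $x^{\alpha-1}$ times a polynomial in $x^\alpha$, this leads to banded
systems with bounded condition numbers and, for suitably analytic data, to
geometric convergence (Theorem~\ref{THM:conv}). The sections of even size of
$I+z\I^\alpha$ have inverses that are bounded uniformly in their size and in
$z>0$ (Theorem~\ref{THM:stiff}).

We then show that orthogonality has to be given up. If $2\alpha$ is not an
integer, then in \emph{every} orthonormal basis of $L^2(0,1)$ the two
off-diagonal blocks adjacent to the leading $n\times n$ section have total rank
at least $n/2$. The matrix is therefore neither banded nor almost banded. If
$2\alpha$ is odd, a bandwidth $\bigO(\sqrt n)$ can be attained and $o(\sqrt n)$
cannot (Theorems~\ref{THM:generic} and~\ref{THM:half}).

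Two ingredients come from other fields. Expansions in Mittag-Leffler functions
go back to Dzhrbashyan \cite{dzh}. Gubreev \cite{gub1,gub2,gub3} gave general
criteria for such functions to form an unconditional basis and applied them to
the similarity of rank-one perturbations of fractional powers of Volterra
operators to normal operators. Theorem~\ref{THM:riesz} is a result of that type,
which we prove directly for our nodes. The rotation argument in
Lemma~\ref{LEM:zero} is that of Sibuya \cite{sib}, and its conclusion is a form of
the quantum Wronskian relation for anharmonic oscillators \cite{blz,dor}. What we
add is the link between the two. The oscillator supplies nodes that lie exactly
on two rays, together with residues of constant phase on each ray. These two
properties give the tridiagonal matrix and the stability of its sections.

Section~\ref{SEC:nodes} constructs the nodes and weights, and
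Section~\ref{SEC:basis} constructs the basis and the convolution matrices.
Section~\ref{SEC:eq} treats convolution equations. Section~\ref{SEC:onb}, which
can be read independently, treats orthonormal bases. The last section discusses
the scope of the results.

Throughout, $T=\I^\alpha$, powers and logarithms take their principal values, and
$\widehat u(s)=\int_0^\infty u(x)e^{-sx}\,\md x$. Functions given only on $(0,1)$
are extended by zero. In Sections~\ref{SEC:nodes}--\ref{SEC:eq} we assume
$0<\alpha<2$ and write
\[
\theta=\frac{\pi\alpha}{2},\qquad \omega=e^{i\theta},\qquad
\beta=1-\frac\alpha2,\qquad S=\{\lambda\neq0:|\arg\lambda|<\theta\}.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Nodes and weights from an anharmonic oscillator}\label{SEC:nodes}
Our construction is based on the equation
\begin{equation}
-y''(\xi)+e^{2\xi}y(\xi)=E\,e^{2\beta\xi}y(\xi).\label{ode}
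\end{equation}
In the variable $r=e^{\beta\xi}$, this is the radial Schr\"odinger equation in
the plane with a potential proportional to $r^{2\alpha/(2-\alpha)}$. Its solutions
are entire in $\xi$. We need two standard facts about them.

First, the coefficients decay exponentially as $\Re\xi\to-\infty$. Hence there
are solutions $y_0=1+o(1)$ and $y_1=-\xi+o(1)$, entire in $E$, whose remainders
and the derivatives of these remainders are exponentially small, uniformly in
horizontal strips.

Second, let $Q=e^{2\xi}(1-Ee^{-\alpha\xi})$ and
$\zeta=\int Q^{1/2}\,\md\xi=e^\xi(1+o(1))$ for large $\Re\xi$. The Liouville
transformation turns \eqref{ode} into
$Y_{\zeta\zeta}=(1+\bigO(\zeta^{-2}))Y$ for $Y=Q^{1/4}y$. By the Liouville--Green
theorem \cite[Ch.~6, \S11]{olv}, this equation has a solution
$e^{-\zeta}(1+o(1))$ in closed subsectors of $|\arg\zeta|<3\pi/2$. So \eqref{ode}
has a solution, locally analytic in $E$, with
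\begin{equation}
y_\infty=Q^{-1/4}e^{-\zeta}(1+o(1)),\qquad \Re\xi\to+\infty,\quad
|\Im\xi|\leqslant\pi.\label{LG}
\end{equation}
It decays together with its derivative along the real axis, and it is unbounded
along $\Im\xi=\pi$.

If $y_\infty$ is a multiple of $y_0$, then multiplying \eqref{ode} by
$\overline{y_0}$ and integrating shows that $E>0$. For all other $E$, we normalize
$y_\infty$ as
\[
\psi(\xi,E)=y_1(\xi,E)+m(E)\,y_0(\xi,E).
\]
The Weyl function $m$ is thus meromorphic and real on the real axis, and its
poles are positive.

\begin{lemma}\label{LEM:m}
The function $m$ maps the upper half-plane into itself. There is a real constant
$c_0$ such that, for each $\delta>0$,
\begin{equation}
2\beta\,m(E)=-\log(-E)+c_0+o(1),\qquad |E|\to\infty,\quad
|\arg(-E)|\leqslant\pi-\delta.\label{masym}
\end{equation}
\end{lemma}
\begin{proof}
Green's identity gives
$\Im m(E)=\Im E\int_{\mathbb R}|\psi|^2e^{2\beta\xi}\,\md\xi$, which is the first
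claim.

Let $\rho>0$ and $\varepsilon=\rho^{-1/\beta}$. A translation in $\xi$ shows that
$m_\varepsilon(z)=m(\rho z)+(\log\rho)/(2\beta)$ is the Weyl function of
$-y''+\varepsilon e^{2\xi}y=ze^{2\beta\xi}y$. Fix $z<0$ and let $\psi_\varepsilon$
be the normalized decaying solution of this equation. It has no zero, by
convexity, and so it is positive. For $\varepsilon=0$ we have
$\psi_0=\beta^{-1}K_0(\sqrt{-z}\,e^{\beta\xi}/\beta)$, where $K_0$ is the modified
Bessel function. Hence $2\beta m_0(z)=-\log(-z)+c_0$ with $c_0$ real.

The Wronskian $\psi_\varepsilon'\psi_0-\psi_\varepsilon\psi_0'$ has derivative
$\varepsilon e^{2\xi}\psi_\varepsilon\psi_0>0$. It tends to $0$ at $+\infty$ and to
$m_\varepsilon(z)-m_0(z)$ at $-\infty$. It is therefore negative, so
$\psi_\varepsilon/\psi_0$ decreases from $1$, and
\[
0\leqslant m_0(z)-m_\varepsilon(z)\leqslant
\varepsilon\int_{\mathbb R}e^{2\xi}\psi_0^2\,\md\xi .
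\]
Thus $m_\varepsilon\to m_0$ on the negative axis. By the Herglotz representation,
$|m_\varepsilon(z)-m_\varepsilon(-1)|\leqslant
C\,(m_\varepsilon(-1)-m_\varepsilon(-2))$ on each compact subset of
$\mathbb C\setminus[0,\infty)$, with $C$ independent of $\varepsilon$. Vitali's
theorem now gives uniform convergence on such sets, and \eqref{masym} follows.
\end{proof}

Let $\kappa>0$ be a scale factor, to be fixed in Theorem~\ref{THM:Phi}, and put
$\fm(t)=2\beta\,m(t/\kappa)$. By Lemma~\ref{LEM:m}, the function $\fm$ is not
rational and its Herglotz representation has no linear term. Hence
\begin{equation}
\fm(t)=\fm(0)+\sum_{k=0}^\infty w_k\Big(\frac1{t_k-t}-\frac1{t_k}\Big),
\qquad \eta:=\sum_{k=0}^\infty\frac{w_k}{t_k^2}<\infty,\label{herg}
\end{equation}
with \emph{nodes} $0<t_0<t_1<\cdots$ and \emph{weights} $w_k>0$. We define
\begin{equation}
\Psi(\lambda)=\beta+\frac{\fm(\bar\omega\lambda)-\fm(\omega\lambda)}{2\pi i}.
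\label{Psi}
\end{equation}
Then $\Psi(0)=\beta$ and $\Psi(\bar\lambda)=\overline{\Psi(\lambda)}$. We index the
poles of $\Psi$ by $j=(k,\pm)$ and write $w_j=w_k$. The poles are simple, and they
and their residues are
\begin{equation}
\lambda_j=\omega^{\pm1}t_k,\qquad r_j=\pm\frac{i\,\omega^{\pm1}w_k}{2\pi}.
\label{res}
\end{equation}
From \eqref{herg} we obtain
\begin{equation}
\frac{\Psi(\lambda)-\Psi(\lambda')}{\lambda'-\lambda}
=\sum_j\frac{r_j}{(\lambda-\lambda_j)(\lambda'-\lambda_j)}.\label{pf}
\end{equation}

The next lemma is the reason for choosing \eqref{ode}. It mirrors the fact that a
Volterra operator has no eigenvalues.

\begin{lemma}\label{LEM:zero}
The function $\Psi$ has no zeros.
\end{lemma}
\begin{proof}
Suppose that $\Psi(\lambda)=0$, and put $E=\bar\omega\lambda/\kappa$. Then $m$ is
finite at $E$ and at $\omega^2E$, and $m(\omega^2E)-i\pi=m(E)$. Since
$e^{2\pi i\beta}=\omega^{-2}$, the function $\psi(\xi+i\pi,\omega^2E)$ solves
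\eqref{ode} with parameter $E$. As $\xi\to-\infty$, it equals
$-\xi-i\pi+m(\omega^2E)+o(1)$, and so it coincides with $\psi(\xi,E)$. This is
impossible, because by \eqref{LG} the former is unbounded as $\xi\to+\infty$ and
the latter decays.
\end{proof}

Thus $\Phi=1/\Psi$ is an entire function whose zeros are the $\lambda_j$. Its
growth can be read off from the positivity of the weights.

\begin{theorem}[Growth of $\Phi$ and spacing of the nodes]\label{THM:Phi}
The function $\Phi$ is bounded outside $S$, and there is exactly one $\kappa>0$
for which
\begin{equation}
\log|\Phi(s^\alpha)-1|=\Re s+o(1),\qquad |s|\to\infty,\quad\Re s\geqslant0.
\label{growth}
\end{equation}
For this $\kappa$, the numbers $\sigma_k=t_k^{1/\alpha}$ satisfy
\begin{equation}
\sigma_{k+1}-\sigma_k\to2\pi,\qquad w_k\sim2\pi\alpha\,\sigma_k^{\alpha-1},
\qquad k\to\infty.\label{spacing}
\end{equation}
\end{theorem}
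\begin{proof}
Let $\phi=\arg\lambda\in[0,\pi]$. The direction of $\omega\lambda$ stays away from
the positive axis, so \eqref{masym} gives
$\Im\fm(\omega\lambda)=\pi-\phi-\theta+o(1)$ as $|\lambda|\to\infty$, uniformly in
$\phi$. Since $\beta=1-\theta/\pi$,
\[
\Re\Psi(\lambda)=\frac12+\frac{\phi-\theta+\Im\fm(\bar\omega\lambda)}{2\pi}+o(1).
\]
Here $\Im\fm(\bar\omega\lambda)$ has the sign of $\phi-\theta$. Using the symmetry
of $\Psi$ for the lower half-plane, we find that $\Re\Psi\geqslant1/2-o(1)$
outside $S$ and $\Re\Psi\leqslant1/2+o(1)$ in $\overline S$. The identity
$|\Phi-1|^2=1+(1-2\Re\Psi)/|\Psi|^2$ turns these bounds into
\[
|\Phi-1|\leqslant1+o(1)\ \text{ outside }S,\qquad
|\Phi-1|\geqslant1-o(1)\ \text{ in }\overline S,
\]
and these hold trivially at the $\lambda_j$. In particular, $\Phi$ is bounded
outside $S$.

For large $\rho$, the function $\log|\Phi(s^\alpha)-1|$ is therefore continuous
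and bounded below on $\{\Re s\geqslant0,\ |s|\geqslant\rho\}$. It is harmonic
inside this set and tends to $0$ along the imaginary axis. The map
$s\mapsto s-\rho^2/s$ takes the set onto the closed right half-plane. By the
Herglotz representation there, our function equals $\tau\Re(s-\rho^2/s)$, with
$\tau\geqslant0$, plus the Poisson integral of a continuous function that
vanishes at infinity. Hence it equals $\tau\Re s+o(1)$. If $\tau$ were zero,
$\Phi$ would be bounded and thus constant, which it is not. As $\tau$ is
proportional to $\kappa^{-1/\alpha}$, exactly one $\kappa$ gives \eqref{growth}.

To prove \eqref{spacing}, let $z$ lie in the half-strip $\Re z\geqslant\rho$,
$|\Im z|\leqslant1$, with $\rho$ large. By \eqref{Psi} and \eqref{masym},
\[
H(z):=\Psi(\omega z^\alpha)+\Psi(\bar\omega z^\alpha)
=2\beta+\frac{\fm(\bar\omega^2z^\alpha)-\fm(\omega^2z^\alpha)}{2\pi i}
\]
is analytic there and tends to $2\beta+(4\theta-2\pi)/(2\pi)=1$. The function
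\[
Y(z):=H(z)\Phi(\omega z^\alpha)-1
=\frac{\Phi(\omega z^\alpha)}{\Phi(\bar\omega z^\alpha)}
\]
is analytic and satisfies $Y(z)\overline{Y(\bar z)}=1$, so it has no zeros. For
$-1\leqslant\Im z\leqslant0$ we have $\omega z^\alpha=(iz)^\alpha$, and
\eqref{growth} gives $\log|Y(z)|=-\Im z+o(1)$. By the symmetry of $Y$, this holds
in the whole half-strip. Hence $Y=e^{i\Theta}$, where $\Theta$ is analytic, real on
the real axis, and satisfies $\Im\Theta(z)=\Im z+o(1)$. The interior gradient
estimate for harmonic functions gives $\Theta'(\sigma)\to1$ for real
$\sigma\to\infty$.

The large $\sigma_k$ are exactly the real points at which $Y=-1$, that is, at
which $\Theta\in\pi+2\pi\mathbb Z$. This proves the first part of
\eqref{spacing}. Differentiating $Y$ at such a point gives
\[
\alpha\sigma_k^{\alpha-1}\omega\,\Phi'(\omega t_k)
=-i\,\Theta'(\sigma_k)/H(\sigma_k)\to-i .
\]
The second part follows, since $1/\Phi'(\omega t_k)=i\omega w_k/(2\pi)$ by
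\eqref{res}.
\end{proof}

From now on, $\kappa$ has the value given by Theorem~\ref{THM:Phi}. Equivalently,
the eigenvalues of \eqref{ode} are scaled so that $t_k\sim(2\pi k)^\alpha$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Constructing the basis and the convolution matrices}\label{SEC:basis}
We first find a Riesz basis in which $T$ is diagonal plus rank one, and then
change it unitarily. Let $\mu=(1+\alpha)/2$ and, for $x>0$, put
\[
g(x)=\frac{x^{\mu-1}}{\Gamma(\mu)},\qquad
g_j(x)=\sum_{n=0}^\infty\frac{\lambda_j^n\,x^{\mu-1+n\alpha}}{\Gamma(\mu+n\alpha)}.
\]
The $g_j$ are weighted Mittag-Leffler functions. They satisfy
\begin{equation}
Tg_j=\frac{g_j-g}{\lambda_j},\qquad
\widehat g_j(s)=\frac{s^{(\alpha-1)/2}}{s^\alpha-\lambda_j}.\label{gj}
\end{equation}

By \eqref{growth}, we can fix $c\geqslant1$ such that
\[
\fb(s)=e^s\Psi(s^\alpha)
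\]
and $1/\fb(s)$ are both bounded and analytic for $\Re s\geqslant c$. Let $\cH$ be
the Hilbert space of functions $u$ with $e^{-cx}u\in L^2(0,\infty)$. The Laplace
transform identifies $\cH$ with the Hardy space $H^2$ of the half-plane
$\Re s>c$. The transform in \eqref{gj} is analytic for $\Re s>0$ and is
$\bigO(|s|^{-\mu})$ with $\mu>1/2$. Hence $g_j\in\cH$, and likewise $g\in\cH$.

\begin{lemma}\label{LEM:bessel}
For $(a_j)\in\ell^2$, the series $\sum_ja_j\sqrt{w_j}\,g_j$ converges in $\cH$,
and its norm is at most $C\|(a_j)\|_{\ell^2}$.
\end{lemma}
\begin{proof}
For nonzero $s$ and $z$ in the closed right half-plane, let $L=\log s-\log z$ and
\begin{equation}
\begin{aligned}
\chi(s,z)&=\frac{\alpha\,s^{(\alpha-1)/2}z^{(\alpha-1)/2}}{s^\alpha-z^\alpha}
-\frac1{s-z}\\
&=\frac{1}{2s^{1/2}z^{1/2}}
\Big(\frac{\alpha}{\sinh(\alpha L/2)}-\frac1{\sinh(L/2)}\Big).
\end{aligned}\label{chi}
\end{equation}
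Since $\alpha<2$, the last bracket is analytic in the strip
$|\Im L|\leqslant\pi$. So, with $\delta=\min(\alpha,1)/2$,
\begin{equation}
|\chi(s,z)|\leqslant C\,|sz|^{-1/2}\min(|s/z|,|z/s|)^\delta.\label{chibound}
\end{equation}
Put $s_j=\pm i\sigma_k$, so that $\lambda_j=s_j^\alpha$. By \eqref{spacing} and
\eqref{gj},
\[
\sqrt{w_j}\,\widehat g_j(s)=\gamma_j\Big(\frac1{s-s_j}+\chi(s,s_j)\Big),
\]
where the constants $\gamma_j$ are bounded.

The first terms are the transforms of the exponentials $e^{\pm i\sigma_kx}$. Their
frequencies are real and separated, so they satisfy the upper Riesz inequality
on every interval of unit length, with one constant \cite[Ch.~4]{you}. Summing
over these intervals with the weight $e^{-2cx}$ gives the required bound in
$\cH$.

For the second terms, we sum \eqref{chibound} over dyadic ranges of $|s_j|$ or of
$|s|$. This gives, for $\Re s=c$ and for all $j$ respectively,
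\[
\sum_j\frac{|\chi(s,s_j)|}{|s_j|^{1/2}}\leqslant\frac C{|s|^{1/2}},\qquad
\int_{\Re s=c}\frac{|\chi(s,s_j)|}{|s|^{1/2}}\,|\md s|\leqslant\frac C{|s_j|^{1/2}}.
\]
By the Schur test, $\chi(s,s_j)$ is the kernel of a bounded operator from
$\ell^2$ to $L^2(c+i\mathbb R)$. Plancherel's theorem completes the proof.
\end{proof}

\begin{theorem}[Mittag-Leffler basis]\label{THM:riesz}
The functions $\sqrt{w_j}\,g_j$ form a Riesz basis of $L^2(0,1)$, and
\begin{equation}
g=\frac1{2\pi i\beta}\sum_{k=0}^\infty\frac{w_k}{t_k}\big(g_{(k,+)}-g_{(k,-)}\big)
\qquad\text{on }(0,1).\label{gexp}
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{LEM:bessel}, the map $X:(a_j)\mapsto\sum_ja_j\sqrt{w_j}\,g_j$ is
bounded from $\ell^2$ to $L^2(0,1)$. We show that it is bijective.

\emph{Surjectivity.} Write $(u,v)=\int_0^1uv\,\md x$. Let
$u,v\in C_c^\infty(0,1)$, and put $\widetilde u(s)=\widehat u(-s)$. Parseval's
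formula gives $(u,g_j)=\frac1{2\pi i}\int\widetilde u(s)\widehat g_j(s)\,\md s$ on
any vertical line in $\Re s\geqslant c$. By Lemma~\ref{LEM:bessel}, the sum
$\sum_jw_j|\widehat g_j(s)|^2$ is bounded for $\Re s\geqslant c+1$. We may
therefore sum under the integral signs and use \eqref{pf} to obtain
\begin{multline*}
\sum_jr_j(u,g_j)(v,g_j)\\
=\frac1{(2\pi i)^2}\iint\widetilde u(s)\widetilde v(z)\,
\frac{s^{(\alpha-1)/2}z^{(\alpha-1)/2}}{z^\alpha-s^\alpha}
\big(\Psi(s^\alpha)-\Psi(z^\alpha)\big)\,\md s\,\md z,
\end{multline*}
where $\Re s=c+1$ and $\Re z=c+2$. By \eqref{chi}, the fraction equals
$\alpha^{-1}(z-s)^{-1}$ plus a bounded analytic function.

Let $u^\flat(x)=u(1-x)$. Then
$\widetilde u(s)\Psi(s^\alpha)=\fb(s)\widehat{u^\flat}(s)$ is analytic and
$\bigO(|s|^{-2})$ for $\Re s\geqslant c$, and the same holds with $v$ in place of
$u$. In the term with $\Psi(z^\alpha)$, we close the $z$-contour to the right and
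obtain zero. In the term with $\Psi(s^\alpha)$, we close the $s$-contour to the
right and pick up the pole at $s=z$. Hence
\begin{equation}
\sum_jr_j(u,g_j)(v,g_j)
=\frac1{2\pi i\alpha}\int\fb(z)\widehat{u^\flat}(z)\widetilde v(z)\,\md z
=\frac1\alpha(Bu^\flat,v).\label{form}
\end{equation}
Here $B$ multiplies the Laplace transform by $\fb$ and then restricts the result
to $(0,1)$.

Multiplication by a bounded analytic function is bounded on $\cH$ and preserves
the subspace of functions that vanish on $(0,1)$. So $B$ is invertible on
$L^2(0,1)$, and its inverse is defined in the same way by $1/\fb$. We apply the
Cauchy--Schwarz inequality and Lemma~\ref{LEM:bessel} to \eqref{form} and take
the supremum over $\|v\|=1$. This gives
$\|u\|^2\leqslant C\sum_jw_j|(u,g_j)|^2$. By density, $X^*$ is bounded below, and
so $X$ is onto.

\emph{Injectivity.} Suppose that $u=\sum_ja_j\sqrt{w_j}\,g_j\in\cH$ vanishes on
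$(0,1)$. Then $|\widehat u(s)|\leqslant Ce^{-\Re s}$ for $\Re s\geqslant c+1$, and
\[
\widehat u(s)=s^{(\alpha-1)/2}F(s^\alpha),\qquad
F(\lambda)=\sum_j\frac{a_j\sqrt{w_j}}{\lambda-\lambda_j}.
\]
Since $\eta<\infty$, we have $\sum_j|a_j|\sqrt{w_j}/|\lambda_j|<\infty$. Hence
$\Phi F$ is entire and
\begin{equation}
|F(\lambda)|\leqslant C\Big(1+\frac{|\lambda|}{\min_j|\lambda-\lambda_j|}\Big).
\label{Fbound}
\end{equation}
In the region $\{s^\alpha:\Re s\geqslant c+1\}$, the product $\Phi F$ is
polynomially bounded by \eqref{growth}. Outside this region, $\Phi$ is bounded. By
\eqref{spacing}, the discs with centers $\lambda_j$ and radii
$\varepsilon|\lambda_j|^{1-1/\alpha}$ are disjoint for small $\varepsilon$. Off these
discs, \eqref{Fbound} gives a polynomial bound for $\Phi F$, and the maximum
principle extends the bound to the discs. So $\Phi F$ is a polynomial. On the
negative axis, $\Phi$ is bounded and $F\to0$ by dominated convergence. Thus
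$F=0$, and all the $a_j$ vanish.

\emph{The expansion of $g$.} The series $\sum_j(r_j/\lambda_j)g_j$ converges in
$\cH$ because $\eta<\infty$. By \eqref{pf} with $\lambda'=0$, its Laplace
transform is
\[
s^{-\mu}\big(\Psi(s^\alpha)-\beta\big)=e^{-s}\fb(s)\widehat g(s)-\beta\widehat g(s).
\]
The first term is the transform of a function that vanishes on $(0,1)$. The series
therefore equals $-\beta g$ there, and \eqref{res} gives \eqref{gexp}.
\end{proof}

\textbf{Example 1:} For $\alpha=1$, the eigenfunctions of \eqref{ode} are the
Laguerre functions $e^{-r}L_k(2r)$ with $r=e^\xi$, and the eigenvalues are $2k+1$.
We find $\kappa=\pi$, $t_k=(2k+1)\pi$, $w_k=2\pi$, and
$\Phi(\lambda)=1+e^\lambda$. The $g_j$ are the antiperiodic exponentials, and
\eqref{gexp} is the sine series $1=4\sum_k\sin(t_kx)/t_k$.

We now pass to the banded basis. Define
\[
X^\pm\ua=\sum_{k=0}^\infty a_k\sqrt{w_k}\,g_{(k,\pm)},\qquad
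D=\operatorname{diag}(1/t_k),\qquad \ud=(\sqrt{w_k}/t_k)_{k\geqslant0},
\]
so that $\|\ud\|^2=\eta$. Then \eqref{gj} and \eqref{gexp} become
\begin{equation}
TX^\pm\ua=\omega^{\mp1}\big(X^\pm D\ua-(\ud^T\ua)\,g\big),\qquad
g=\frac{X^+\ud-X^-\ud}{2\pi i\beta}.\label{model}
\end{equation}

To accommodate a given endpoint behavior, we allow $p\geqslant0$ real functions
$h_1,\ldots,h_p\in L^2(0,1)$ to be prescribed. Since
$g_{(k,-)}=\overline{g_{(k,+)}}$, each of them has the form
$h_l=X^+\uc_l+X^-\overline{\uc_l}$. We apply the Gram--Schmidt process to
\begin{equation}
\ud,\ \uc_1,\ldots,\uc_p,\quad D\ud,\ D\uc_1,\ldots,D\uc_p,\quad D^2\ud,\ \ldots,
\label{krylov}
\end{equation}
skipping dependent vectors, and call the result $\uq_0,\uq_1,\ldots$. Finally, we
set
\begin{equation}
\varphi_n^+=X^+\uq_n,\qquad \varphi_n^-=X^-\overline{\uq_n},\qquad
J_{kn}=\uq_k^*D\uq_n .\label{basis}
\end{equation}
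The matrix $J$ is Hermitian and positive. For $p=0$, it is the Jacobi matrix of
the polynomials that are orthonormal with respect to the measure
$\sum_kw_kt_k^{-2}\delta_{1/t_k}$.

\begin{theorem}[Banded matrix of the Abel operator]\label{THM:band}
Let $0<\alpha<2$. The functions \eqref{basis} form a Riesz basis of $L^2(0,1)$
whose Riesz bounds depend only on $\alpha$. The matrix $J$ has bandwidth at most
$p+1$, and
\begin{equation}
\begin{aligned}
\I^\alpha\varphi_n^+&=\bar\omega\Big(\sum_kJ_{kn}\varphi_k^+
-\frac{\eta\,\delta_{n0}}{2\pi i\beta}(\varphi_0^+-\varphi_0^-)\Big),\\
\I^\alpha\varphi_n^-&=\omega\Big(\sum_k\overline{J_{kn}}\varphi_k^-
-\frac{\eta\,\delta_{n0}}{2\pi i\beta}(\varphi_0^+-\varphi_0^-)\Big).
\end{aligned}\label{rec}
\end{equation}
In the ordering $\varphi_0^+,\varphi_0^-,\varphi_1^+,\varphi_1^-,\ldots$, the matrix
$A$ of $\I^\alpha$ has bandwidth at most $2(p+1)$, and the span of the first
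$2(p+1)n$ functions contains $T^kg$ and $T^kh_l$ for $0\leqslant k<n$ and
$1\leqslant l\leqslant p$. For $p=0$, the matrix $A$ is pentadiagonal, and it
becomes tridiagonal in the ordering
$\ldots,\varphi_1^-,\varphi_0^-,\varphi_0^+,\varphi_1^+,\ldots$.
\end{theorem}
\begin{proof}
The bounded self-adjoint operator $D$ has distinct diagonal entries, and no entry
of $\ud$ vanishes. So $\ud$ is cyclic for $D$, and $\{\uq_n\}$ is an orthonormal
basis of $\ell^2$. The system \eqref{basis} is thus obtained from the basis of
Theorem~\ref{THM:riesz} by a unitary change of coefficients, and it has the same
Riesz bounds.

Multiplication by $D$ moves each vector in \eqref{krylov} forward by $p+1$ places.
Hence $J_{kn}=0$ for $k>n+p+1$, and also for $n>k+p+1$ because $J$ is Hermitian.
Since $\ud=\sqrt\eta\,\uq_0$ is real, we have
$\ud^T\uq_n=\ud^T\overline{\uq_n}=\sqrt\eta\,\delta_{n0}$ and
$X^\pm\ud=\sqrt\eta\,\varphi_0^\pm$. Substitution into \eqref{model} gives
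\eqref{rec}, from which the band structure of $A$ is read off.

Let $\mathcal K_n$ be the span of the first $(p+1)n$ vectors in \eqref{krylov}. By
\eqref{model}, the operator $T$ maps
$X^+\mathcal K_n+X^-\overline{\mathcal K_n}$ into the corresponding space with
index $n+1$. The space with index $1$ contains $g$ and the $h_l$, and the claim
about spans follows by induction.
\end{proof}

The convolution matrices now follow from the semigroup property. For a kernel
\begin{equation}
f(x)=\sum_{n=1}^Mf_n\frac{x^{n\alpha-1}}{\Gamma(n\alpha)},\label{kernel}
\end{equation}
the operator $V[f]$ has the matrix $R=\sum_{n=1}^Mf_nA^n$, whose bandwidth is at
most $2(p+1)M$. One basis serves all these kernels. In particular, a fractional
integral of order $2$ or more is banded, since it is a power of one of order less
than $2$. For $\alpha=1/q$ with $q$ a positive integer, the class \eqref{kernel}
contains every kernel $x^{n/q-1}P(x)$ with $n\geqslant1$ and $P$ a polynomial.

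%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Solving convolution integral equations}\label{SEC:eq}
Let $A_N$ and $R_N$ denote the leading $N\times N$ sections of $A$ and $R$. To
solve
\begin{equation}
u-V[f]u=h,\label{eq}
\end{equation}
we apply $(I-R_N)^{-1}$ to the first $N$ coefficients of $h$ and denote the
resulting function by $u_N$. Once the banded system has been formed, it can be
solved in $\bigO(M^2N)$ operations for fixed $p$.

\begin{theorem}[Geometric convergence]\label{THM:conv}
Let $0<\alpha<2$ and $\nu>1/2$, and let $f$ be of the form \eqref{kernel}. Use the
basis \eqref{basis} with $p=1$ and $h_1=x^{\nu-1}$. Then $I-R_N$ has bandwidth at
most $4M$ and, for all large $N$, it is invertible with a condition number
bounded independently of $N$. Suppose further that $h(x)=x^{\nu-1}F(x^\alpha)$,
where $F$ is analytic and bounded inside the Bernstein ellipse with foci $0$ and
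$1$ and parameter $\rho>1$. Then
\[
\|u-u_N\|_{L^2(0,1)}=\bigO(\rho^{-N/4}).
\]
\end{theorem}
\begin{proof}
The matrix $R$ is similar to $V[f]$. It is therefore compact on $\ell^2$, and $I-R$
is invertible. The sections $R_N$, padded with zeros, converge to $R$ in norm. This
gives the bound on the condition numbers. It also gives the usual estimate of
$\|u-u_N\|$ by a constant times the distance from $u$ to the span of the first $N$
basis functions, since the $L^2$ norm and the coefficient norm are equivalent.

We have $u=\sum_{k\geqslant0}\gamma_kT^kh$, where the $\gamma_k$ are the Taylor
coefficients of $(1-\sum_nf_nt^n)^{-1}$ and grow at most geometrically. For
$k\geqslant1$ we have $T^kh=x^{\nu-1}F_k(x^\alpha)$, with
\[
F_k(y)=\frac{y^k}{\Gamma(k\alpha)}\int_0^1(1-t)^{k\alpha-1}t^{\nu-1}
F(yt^\alpha)\,\md t .
\]
The ellipse is convex and contains $0$. So $F_k$ is analytic in it and bounded by
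$|y|^k\sup|F|\,\Gamma(\nu)/\Gamma(\nu+k\alpha)$. Hence $u=x^{\nu-1}U(x^\alpha)$,
with $U$ analytic and bounded in the same ellipse. Polynomials of degree less than
$n$ approximate $U$ on $[0,1]$ with error $\bigO(\rho^{-n})$
\cite[Thm.~8.2]{tre}. By Theorem~\ref{THM:band}, the span of the first $4n$ basis
functions contains $x^{\nu-1+k\alpha}$ for $k<n$, and the result follows.
\end{proof}

The constants in Theorem~\ref{THM:conv} depend on the kernel. For the stiff Abel
equation $u+z\I^\alpha u=h$, the positivity of the weights gives a stability bound
that depends neither on $z$ nor on the size of the section.

\begin{theorem}[Uniform stability]\label{THM:stiff}
Let $0<\alpha<2$ and $0\leqslant\vartheta<\min(\pi/2,\pi-\theta)$. There is a
constant $C$, depending only on $\alpha$ and $\vartheta$, such that for every basis
\eqref{basis},
\[
\|(I+zA_{2n})^{-1}\|_2\leqslant C\qquad\text{for all }n\geqslant1
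\text{ and }|\arg z|\leqslant\vartheta .
\]
\end{theorem}
\begin{proof}
Let $J_n$ be the leading $n\times n$ section of $J$, and let $e_0$ be the first
coordinate vector. After a permutation, \eqref{rec} gives
$A_{2n}=(\bar\omega J_n\oplus\omega\overline{J_n})-ab^T$, where
\[
a=\frac{\sqrt\eta}{2\pi i\beta}\begin{pmatrix}e_0\\-e_0\end{pmatrix},\qquad
b=\sqrt\eta\begin{pmatrix}\bar\omega e_0\\ \omega e_0\end{pmatrix}.
\]
The matrices $J_n$ and $\overline{J_n}$ have the same spectral measure $\varpi$ at
$e_0$, and it is supported in $[0,\infty)$. Since $\vartheta+\theta<\pi$, we have
$|1+z\omega^{\pm1}x|\geqslant c_1(1+|z|x)$ for $x\geqslant0$, with $c_1>0$. Hence
$Z=(I+z\bar\omega J_n)^{-1}\oplus(I+z\omega\overline{J_n})^{-1}$ satisfies
\[
\|Z\|\leqslant C,\qquad |z|\,\|Za\|\,\|Z^Tb\|\leqslant C\Lambda,\qquad
\text{where }\ \Lambda=\int\frac{|z|\,\md\varpi(x)}{(1+|z|x)^2}.
\]
By the Sherman--Morrison formula, $(I+zA_{2n})^{-1}=Z+zZab^TZ/\Delta$ provided that
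\[
\Delta=1-zb^TZa=1+\frac{\eta\sin\theta}{\pi\beta}\int\frac{\md\varpi(x)}{d(x)}
\]
is nonzero, where $d(x)=z^{-1}+2x\cos\theta+zx^2$. With $y=|z|x$ and
$\phi=\arg z$,
\[
|z|\Re d(x)=(1-y)^2\cos\phi+2y(\cos\phi+\cos\theta)\geqslant c_2(1+y)^2,
\]
where $c_2>0$ by the choice of $\vartheta$. Also $|z|\,|d(x)|\leqslant(1+y)^2$.
Hence $\Re(1/d(x))\geqslant c_2|z|/(1+y)^2$, and $\Re\Delta\geqslant1+c_3\Lambda$
with $c_3>0$. The rank-one term therefore has norm at most
$C\Lambda/(1+c_3\Lambda)\leqslant C/c_3$.
\end{proof}

\textbf{Example 2:} Consider $u+z\I^\alpha u=1$ with $z>0$. Its solution is
$u=\sum_k(-zx^\alpha)^k/\Gamma(1+k\alpha)$, and the largest coefficient of this
series is $\exp((1+o(1))z^{1/\alpha})$ as $z\to\infty$. Pu and Fasondini \cite{pu}
observe the same growth for the coefficients in the banded method of \cite{ho}.
In the basis \eqref{basis} with $h_1=1$, the system has bandwidth at most $4$. By
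Theorem~\ref{THM:stiff}, the coefficients of $u_{2n}$ are bounded in $\ell^2$ by a
constant that depends only on $\alpha$. For fixed $z$, Theorem~\ref{THM:conv}
applies with every $\rho>1$, so the convergence is faster than geometric.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Convolution matrices in orthonormal bases}\label{SEC:onb}
In this section, $\alpha$ is any positive number. For an orthonormal basis
$e_1,e_2,\ldots$ of $L^2(0,1)$, let $\cE_n$ be the span of the first $n$ functions.
The \emph{bandwidth at index $n$} is
\[
b_n=\min\{b\geqslant0:\ T\cE_n+T^*\cE_n\subset\cE_{n+b}\},
\]
with $b_n=\infty$ if there is no such $b$. The matrix of $T$ is banded exactly when
$b_n$ is bounded. For integer $\alpha$, the Legendre basis gives
$b_n\leqslant\alpha$.

An orthonormal basis has to accommodate the adjoint
$T^*u(x)=\Gamma(\alpha)^{-1}\int_x^1(y-x)^{\alpha-1}u(y)\,\md y$ as well as $T$. The
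obstruction comes from the combination
\[
W=T^*-e^{-i\pi\alpha}T,
\]
whose range consists of boundary values of analytic functions.

\begin{lemma}\label{LEM:cont}
If $u_0,\ldots,u_K\in L^2(0,1)$ and $\sum_kT^kWu_k=0$, then
\begin{equation}
\sum_{k=0}^Ks^{-k\alpha}\Big(\widehat{T^*u_k}(s)
-e^{-i\pi\alpha}s^{-\alpha}\widehat u_k(s)\Big)=0,\qquad s>0.\label{cont}
\end{equation}
\end{lemma}
\begin{proof}
For $\Im x>0$, put
$G_k(x)=\Gamma(\alpha)^{-1}\int_0^1(y-x)^{\alpha-1}u_k(y)\,\md y$ and
\[
G(x)=G_0(x)+\sum_{k=1}^K\frac{x^{k\alpha}}{\Gamma(k\alpha)}
\int_0^1(1-t)^{k\alpha-1}G_k(tx)\,\md t .
\]
These functions are analytic in the upper half-plane, since
$G_k(tx)=\bigO(1+t^{\alpha-1})$ locally uniformly in $x$. Let $\phi\downarrow0$. As
$|y-re^{i\phi}|\geqslant|y-r|$, dominated convergence shows that
\[
G_k(re^{i\phi})\to G_k^0(r):=(T^*u_k)(r)-e^{-i\pi\alpha}(\I^\alpha u_k)(r)
\]
in $L^1(0,\rho)$ for every $\rho$. Here $T^*u_k$ is extended by zero, and
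$\I^\alpha u_k$ is computed on the whole half-line. Along a ray, the $k$th term of
$G$ is $e^{ik\alpha\phi}$ times the fractional integral of order $k\alpha$ of
$G_k(re^{i\phi})$ with respect to $r$. Hence $G(re^{i\phi})$ tends to
$G^0=\sum_k\I^{k\alpha}G_k^0$ in the same sense.

By hypothesis, $G^0=0$ on $(0,1)$. Morera's theorem in the variable $\log x$ shows
that the extension of $G$ by zero across $(0,1)$ is analytic. Thus $G=0$, and so
$G^0=0$ on $(0,\infty)$. Taking the Laplace transform gives \eqref{cont}.
\end{proof}

All the transforms in \eqref{cont} are entire. We shall use the fact that powers of
$s$ whose exponents are distinct modulo $1$ are linearly independent over the
field of meromorphic functions on $\mathbb C$. To see this, continue a linear
relation repeatedly around the origin and invert the resulting Vandermonde
matrix.

\begin{theorem}[Orders with $2\alpha\notin\mathbb Z$]\label{THM:generic}
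Suppose that $2\alpha$ is not an integer. Every orthogonal projection $P$ of rank
$n$ on $L^2(0,1)$ satisfies
\begin{equation}
\operatorname{rank}\big((I-P)\I^\alpha P\big)
+\operatorname{rank}\big(P\I^\alpha(I-P)\big)\geqslant\frac n2.\label{expand}
\end{equation}
Consequently, $b_n\geqslant n/4$ for all $n$ in every orthonormal basis. There is
an orthonormal basis with $b_n\leqslant n+1$ for all $n$.
\end{theorem}
\begin{proof}
Suppose that $Wu_0+TWu_1=0$. The exponents $0$, $\alpha$, and $2\alpha$ are distinct
modulo $1$. The coefficient of $s^{-2\alpha}$ in \eqref{cont} therefore gives
$u_1=0$, and the coefficient of $s^{-\alpha}$ then gives $u_0=0$. So if $\cE$ is the
range of $P$, the space $W\cE+TW\cE$ has dimension $2n$.

Let $r$ be the left-hand side of \eqref{expand}. Then
$\cE+T\cE+T^*\cE=\cE+\mathcal Y$ for a space $\mathcal Y$ of dimension at most $r$.
It follows that $W\cE+TW\cE\subset\cE+\mathcal Y+T\mathcal Y$. Hence
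$2n\leqslant n+2r$, which is \eqref{expand}. For $\cE=\cE_n$, each of the two ranks
is at most $b_n$.

The upper bound is the usual staircase construction \cite{pat}. Start from
$e_1=1$. At the $n$th step, orthonormalize $Te_n$ and $T^*e_n$ against the
functions found so far, and append those that are new. Then
$T\cE_n+T^*\cE_n\subset\cE_{2n+1}$. The resulting system is complete, since its span
contains all the powers $x^{k\alpha}$.
\end{proof}

In a banded matrix with finitely many dense rows, both ranks in \eqref{expand}
are bounded. So for these orders no orthonormal basis gives even the
almost-banded structure that \cite{xu} finds for polynomial kernels.

When $2\alpha$ is odd, $T^2+(T^*)^2$ has finite rank. This single relation changes
the answer.

\begin{theorem}[Half-integer orders]\label{THM:half}
Suppose that $\ell=2\alpha$ is an odd integer. In every orthonormal basis of
$L^2(0,1)$,
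\[
\limsup_{n\to\infty}\frac{b_n}{\sqrt n}\geqslant\frac1{\sqrt2}.
\]
There is an orthonormal basis with $b_n=\bigO(\sqrt n)$.
\end{theorem}
\begin{proof}
Let $U=T^2=\I^\ell$. We call $u_1,\ldots,u_r$ \emph{$U$-independent} if a relation
$\sum_kP_k(U)u_k=0$ with polynomials $P_k$ forces all the $P_k$ to vanish. For a
finite-dimensional space $\cM$, let $\rk\cM$ be the largest number of
$U$-independent functions in it.

Fix $h\in L^2(0,1)$ with $\int_0^1h\neq0$. Let $\cM_d$ be spanned by the functions
obtained by applying to $h$ a product of at most $d$ factors, each equal to $T$ or
$T^*$. We claim that
\begin{equation}
\rk\cM_{d+1}\geqslant\rk\cM_d+1,\qquad d\geqslant2.\label{rank}
\end{equation}

Let $u_1,\ldots,u_r\in\cM_d$ be $U$-independent, and define a function $v$ on the
half-line by $\widehat v=s^{-\ell}\widehat h-\widehat{Uh}$. Then $v$ vanishes on
$(0,1)$. For $x>1$, it is a polynomial with leading coefficient
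$\int_0^1h/(\ell-1)!$, so $v\neq0$. Suppose that
\[
P_0(s^{-\ell})\widehat v+\sum_{k=1}^rP_k(s^{-\ell})\widehat u_k=0 .
\]
Inverting the transform and restricting to $(0,1)$ gives $P_1=\cdots=P_r=0$, and
then $P_0=0$. Since $h$ and $Uh$ lie in $\cM_d$, the transforms of the functions in
$\cM_d$ span a space of dimension at least $r+1$ over the field $\mathbb C(s^\ell)$.
Choose $v_0,\ldots,v_r\in\cM_d$ whose transforms are independent over this field.

If $\sum_kP_k(U)Wv_k=0$, then Lemma~\ref{LEM:cont} gives
\[
\sum_kP_k(s^{-\ell})\widehat{T^*v_k}
=e^{-i\pi\alpha}s^{-\alpha}\sum_kP_k(s^{-\ell})\widehat v_k .
\]
Since $\alpha$ is not an integer, both sums vanish, and so all the $P_k$ do. Thus
$Wv_0,\ldots,Wv_r\in\cM_{d+1}$ are $U$-independent, which proves \eqref{rank}.

As $U$ has no eigenvalues, $\rk\cM_2\geqslant1$, and so $\rk\cM_d\geqslant d-1$.
Applying $U^k$ with $0\leqslant k\leqslant d/2$ to $U$-independent functions in
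$\cM_d$, we obtain
\begin{equation}
\dim\cM_{2d}\geqslant d(d-1)/2.\label{dim}
\end{equation}

Now suppose that an orthonormal basis has $b_n\leqslant\varepsilon\sqrt n$ for
$n\geqslant n_0$. Some basis function has a nonzero integral. We take it as $h$ and
enlarge $n_0$ so that $h\in\cE_{n_0}$. Then $\cM_d\subset\cE_{n_d}$, where
$n_{d+1}=n_d+b_{n_d}$, and $\sqrt{n_{d+1}}\leqslant\sqrt{n_d}+\varepsilon/2$. Hence
$\dim\cM_{2d}\leqslant(\sqrt{n_0}+\varepsilon d)^2$. Comparison with \eqref{dim}
gives $\varepsilon^2\geqslant1/2$.

For the upper bound, we use the spaces $\cM_d$ for $T=\I^{1/2}$ and $h=1$, so that
$U=\I^1$. Let $\cL_d$ be spanned by the functions $U^k\Pi1$, where $\Pi$ is an
alternating product of $|\Pi|\geqslant0$ factors $T$ and $T^*$, and
$2k+|\Pi|\leqslant d$. Since $T^2=U$, we have $T\cL_d\subset\cL_{d+1}$. For
$k\geqslant1$ and any $u$,
\[
U^ku-(-U^*)^ku=\int_0^1\frac{(x-y)^{k-1}}{(k-1)!}\,u(y)\,\md y
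\]
is a polynomial of degree less than $k$. So $\cL_d$ does not change if $U$ is
replaced by $U^*$ in its definition, because both versions contain all polynomials
of degree at most $d/2$. Therefore $T^*\cL_d\subset\cL_{d+1}$ as well, and
$\cM_d=\cL_d$. Counting the pairs $(k,\Pi)$ with $2k+|\Pi|=d$ gives
\[
\dim\cM_d-\dim\cM_{d-1}\leqslant d+1 .
\]

We orthonormalize along the chain $\cM_0\subset\cM_1\subset\cdots$. The result is a
basis, since the union of the chain contains all polynomials. If
$\dim\cM_{d-1}<n\leqslant\dim\cM_d$, then $\I^{\ell/2}$ and its adjoint map $\cE_n$
into $\cM_{d+\ell}$. Hence $b_n\leqslant\dim\cM_{d+\ell}-\dim\cM_{d-1}=\bigO(d)$, and
$d=\bigO(\sqrt n)$ by \eqref{dim}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Closing remarks}
The Abel operator is banded in an orthonormal basis of $L^2(0,1)$ only for integer
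orders, and it is banded in a Riesz basis for all orders.

The restriction to commensurate orders in \eqref{kernel} cannot be removed. If
$\alpha/\alpha'$ is irrational and $\varphi\neq0$, then the functions
$\I^{k\alpha+l\alpha'}\varphi$ with $1\leqslant k,l\leqslant d$ are linearly
independent, by Titchmarsh's convolution theorem. If $\I^\alpha$ and $\I^{\alpha'}$
were both banded in a basis containing $\varphi$, these $d^2$ functions would lie in
a space of dimension $\bigO(d)$. So no basis makes both operators banded.

Our results concern exact arithmetic. We have shown that the Riesz bounds depend only
on $\alpha$, but we have not estimated their size. The entries of $J$ are determined
by the spectral data of \eqref{ode} and by the prescribed functions $h_l$, and they do
not depend on the coefficients of the kernel. We have given no closed form for them.
Stable floating-point algorithms for computing these entries, expanding the data,
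and evaluating the $\varphi_n^\pm$ remain to be developed. We also make no claim
about multiplication by variable coefficients, which the methods of
\cite{chen,ho,pu} can treat.

\begin{thebibliography}{99}

\bibitem{blz} {\sc V.~V. Bazhanov, S.~L. Lukyanov, and A.~B. Zamolodchikov},
{\em Spectral determinants for Schr\"odinger equation and $Q$-operators of
conformal field theory}, J. Stat. Phys., 102 (2001), pp.~567--576.

\bibitem{bru} {\sc H.~Brunner}, {\em Volterra Integral Equations: An
Introduction to Theory and Applications}, Cambridge University Press, 2017.

\bibitem{chen} {\sc X.~Chen and K.~Xu}, {\em Fast spectral methods for Volterra
integral equations}, arXiv:2610.20206, 2026.

\bibitem{dor} {\sc P.~Dorey and R.~Tateo}, {\em Anharmonic oscillators, the
thermodynamic Bethe ansatz and nonlinear integral equations}, J. Phys. A, 32
(1999), pp.~L419--L425.

\bibitem{dzh} {\sc M.~M. Dzhrbashyan}, {\em Harmonic Analysis and Boundary Value
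Problems in the Complex Domain}, Birkh\"auser, 1993.

\bibitem{gub1} {\sc G.~M. Gubreev}, {\em Basis property of families of
Mittag-Leffler-type functions, the Dzhrbashyan transformations, and the
Muckenhoupt condition}, Funct. Anal. Appl., 21 (1987), pp.~317--319.

\bibitem{gub2} {\sc G.~M. Gubreev}, {\em Regular Mittag-Leffler kernels and
Volterra operators}, Funktsional. Anal. i Prilozhen., 38:4 (2004), pp.~82--86.

\bibitem{gub3} {\sc G.~M. Gubreev}, {\em Regular Mittag-Leffler kernels and
spectral decomposition of a class of non-selfadjoint operators}, Izv. Math., 69
(2005), pp.~15--57.

\bibitem{ho} {\sc N.~Hale and S.~Olver}, {\em A fast and spectrally convergent
algorithm for rational-order fractional integral and differential equations},
SIAM J. Sci. Comput., 40 (2018), pp.~A2456--A2491.

\bibitem{hal} {\sc N.~Hale and A.~Townsend}, {\em An algorithm for the
convolution of Legendre series}, SIAM J. Sci. Comput., 36 (2014),
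pp.~A1207--A1220.

\bibitem{hil} {\sc R.~Hilfer}, ed., {\em Applications of Fractional Calculus in
Physics}, World Scientific, 2000.

\bibitem{liu} {\sc X.~Liu}, {\em Contour-based fast fractional integration in a
Jacobi fractional polynomial basis}, arXiv:2610.39388, 2026.

\bibitem{olv} {\sc F.~W.~J. Olver}, {\em Asymptotics and Special Functions},
Academic Press, 1974.

\bibitem{pat} {\sc S.~Patnaik, S.~Petrovic, and G.~Weiss}, {\em Universal block
tridiagonalization in $B(H)$ and beyond}, in The Mathematical Legacy of Victor
Lomonosov, De Gruyter, 2020.

\bibitem{pu} {\sc T.~Pu and M.~Fasondini}, {\em The numerical solution of
fractional integral equations via orthogonal polynomials in fractional powers},
Adv. Comput. Math., 49 (2023); arXiv:2206.14280.

\bibitem{sib} {\sc Y.~Sibuya}, {\em Global Theory of a Second Order Linear
Ordinary Differential Equation with a Polynomial Coefficient}, North-Holland,
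1975.

\bibitem{tre} {\sc L.~N. Trefethen}, {\em Approximation Theory and Approximation
Practice}, SIAM, 2013.

\bibitem{xu} {\sc K.~Xu and A.~F. Loureiro}, {\em Spectral approximation of
convolution operator}, arXiv:1804.08762, 2018.

\bibitem{you} {\sc R.~M. Young}, {\em An Introduction to Nonharmonic Fourier
Series}, Academic Press, 1980.

\end{thebibliography}

\end{document}
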